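# Matroid Optimization with Weakly Monotone Monomials: Complete Descriptions and a Split Graph Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope obtained by linearizing a polynomial objective over the independent sets of a matroid. Fischer, Fischer and McCormick described it by linearization constraints and strengthened rank inequalities when the non-linear monomials are nested, or are all products of a fixed set of variables. We give one description, valid for every matroid and free of auxiliary variables, for a much larger class of monomial families. Besides these two cases, the class contains all antimatroids, the dependent sets of any loopless matroid, and the cliques of any split graph. For downward closed families we determine the exact range of such descriptions. A description with coefficients 0 and 1 on additional, purely linear variables exists for all matroids if and only if the monomials are the cliques of a split graph.

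**Keywords:** Polynomial 0-1 Programming, Matroids, Complete Description, Antimatroids, Split Graphs

**MSC:** 90C57, 90C27, 05B35

## 1 Introduction

A polynomial objective in binary variables becomes linear once every monomial receives its own variable. The difficulty then moves to the convex hull of the feasible points in the larger space. If the feasible sets are the independent sets of a matroid, one may hope that this hull is still governed by rank inequalities, as it is in the linear case [Edm70]. We investigate for which families of monomials this is true.

The first results of this kind concern spanning trees and forests with one quadratic term [BK14, FF13]. Fischer, Fischer and McCormick extended them to arbitrary matroids and nested monomials [FFM18]. Chen, Dash and Günlük treated two-sided cardinality constraints, for nested monomials [CDG20] and, with two auxiliary variables, for any two monomials [CDG21]. They also showed that, for their *proper* families, each facet can be written with all non-zero linear coefficients equal. That result concerns cardinality constraints only.

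Our point of departure is [FFM17, Theorem 8]. It describes the linearized polytope of any matroid when the non-linear monomials are all the products of the variables in a fixed set $\bar E$. This family is closed both downward and upward inside $\bar E$. Any other family must first be completed, at a cost exponential in the number of variables that occur non-linearly. Section 5 of [FFM17] asks which weaker forms of monotonicity suffice. We prove the following.

1. We give a complete description, for every matroid and in the original variables, whenever the family of monomials is *admissible* (Theorem 9). The families of [FFM17] and [FFM18] are admissible. So are the cliques of a split graph, the members of an antimatroid and the dependent sets of a loopless matroid, each together with the linear monomials.
2. For downward closed families this result is best possible (Theorem 16). Unless the monomials are the cliques of a split graph, some matroid with at most three additional elements has no description with coefficients 0 and 1 on those elements, apart from non-negativity. This holds whatever coefficients the other variables receive. It settles all quadratic families in particular.
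3. For upward closed families, our matroid-dependent constraints and the constraints of the unconstrained polytope suffice for all matroids exactly when the non-linear monomials are the dependent sets of a matroid (Theorem 22).

We do not claim that admissibility is necessary for arbitrary families.

Several ingredients are classical. We split the feasible sets into cases and combine the right-hand sides of the cases linearly. This is the disjunctive or Cayley approach [Bal98, KH22]; unions of polymatroids are studied in [BBPW04]. When every variable is multiplied by every product from a fixed set, it amounts to the lifting of [SA90]. The use of a simplex of cases for linearized monomials appears in [CDG20], and our exchange step is in the spirit of the exchange arguments in [FFM17, FFM18]. Our contribution is to identify the structure of the monomials under which these tools work without further variables, and to prove the converse statements.

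Section 1.1 lists the results we rely on. Section 2 introduces admissible families and their inequalities. Section 3 proves completeness and treats separation and facets. Section 4 contains the converse statements, and Section 5 names open questions. Two constructions of counterexamples are placed in the Appendix.

### 1.1 Preliminaries

Let $M=(E,\mathcal I)$ be a matroid with rank function $r$ and closure operator $\mathrm{cl}$. Loops are allowed. We use $+$ and $-$ for union and difference of sets, and abbreviate $y(T)=\sum_{i\in T}y_i$. The symbol $[\Phi]$ is 1 if the statement $\Phi$ holds and 0 otherwise. For a monotone submodular function $f$ on a finite set $R$ with $f(\emptyset)=0$, put
$$Q(f)=\{y\in\mathbb R_+^R: y(T)\le f(T),\ T\subseteq R\}.$$

**Theorem 1** (Edmonds [Edm70]; see [Sch03, Chapters 41 and 44]).

(a) *If $r_1,r_2$ are rank functions of matroids on $R$, possibly equal, then $Q(r_1)\cap Q(r_2)$ is the convex hull of the incidence vectors of the common independent sets.*

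(b) *For functions $f_i$ as above and $\lambda_i\ge0$, we have $Q(\sum_i\lambda_if_i)=\sum_i\lambda_iQ(f_i)$.*

(c) *Let $f$ be positive on singletons and $T\neq\emptyset$. Then $y(T)\le f(T)$ defines a facet of $Q(f)$ if and only if $T$ is* closed *and* inseparable *for $f$. This means that $f(T+i)>f(T)$ for all $i\notin T$, and $f(U)+f(T-U)>f(T)$ for all $\emptyset\ne U\subsetneq T$.*

We also use the following form of symmetric exchange.

**(E)** If $S,S'\in\mathcal I$, $e\in S-S'$ and $S'+e\notin\mathcal I$, then some $f\in S'-S$ satisfies $S-e+f\in\mathcal I$ and $S'+e-f\in\mathcal I$.

Indeed, let $C$ be the circuit in $S'+e$. As $e\notin\mathrm{cl}(S-e)$, some $f\in C-e$ lies outside $\mathrm{cl}(S-e)$, and this $f$ works.

An *antimatroid* is a union-closed family that contains $\emptyset$ and in which every non-empty member has an element whose removal gives a member; see [KLS91]. A graph is *split* if its nodes can be partitioned into a clique and a stable set.

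**Theorem 2** (Földes and Hammer [FH77]). *A graph is split if and only if it has no induced $2K_2$, $C_4$ or $C_5$.*

## 2 Matroid Optimization Problems with an Admissible Set of Monomials

A *monomial family* on $E$ is a family $\mathcal H\subseteq2^E$ that contains $\emptyset$ and all singletons. When we specify a family, these members are added tacitly. For $S\subseteq E$, define $\chi^S\in\{0,1\}^{\mathcal H}$ by $\chi^S_H=[H\subseteq S]$. Maximizing $\sum_{H\in\mathcal H}c_H\prod_{e\in H}x_e$ over the independent sets is the same as linear optimization over
$$P_M^{\mathcal H}=\operatorname{conv}\{\chi^S:S\in\mathcal I\}.$$
We write $x_e$ for $x_{\{e\}}$ and treat $x_\emptyset$ as the constant 1.

Let $\mathcal L\subseteq\mathcal H$ be union-closed with $\emptyset\in\mathcal L$. Every $S\subseteq E$ contains a unique largest member of $\mathcal L$, which we denote by $\pi(S)$. We will sort the independent sets by the value of $\pi$.

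**Definition 3.** The family $\mathcal L$ is a *core* of $\mathcal H$ if

**(C1)** $|H-\pi(H)|\le1$ for all $H\in\mathcal H$, and

**(C2)** for each $e\in E$, the family $\mathcal L_e=\{A\in\mathcal L:A+e\in\mathcal H\}$ is union-closed.

For $A\in\mathcal L$, let
$$F(A)=\{e\in E:A+e\notin\mathcal L\},\qquad N_A=\{J\subseteq F(A):\pi(A+J)=A\}.$$
The sets $S$ with $\pi(S)=A$ are exactly the sets $A+J$ with $J\in N_A$. The family $N_A$ is downward closed. Let $Z(A)$ be the union of the minimal subsets of $F(A)$ that are not in $N_A$.

A *gap* is a pair $A\subset A'$ of members of $\mathcal L$ with $|A'-A|\ge2$ and the following property. Every member of $\mathcal L$, and every member of $\mathcal H$ with at least two elements, is a subset of $A$ or a superset of $A'$. We then say that $A$ *opens a gap*.

**Definition 4.** A core $\mathcal L$ is *admissible* if

**(C3)** for every $A\in\mathcal L$ that opens no gap, $N_A$ is a matroid, and $B+e\in\mathcal H$ whenever $e\in Z(A)$ and $A\subseteq B\in\mathcal L$.

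For such $A$, we denote the rank function of $N_A$ by $\rho_A$. A monomial family is *admissible* if it has an admissible core.

These conditions do not involve $M$. The next lemma gives the main examples.

**Lemma 5.** *Every core that is an antimatroid is admissible, and has $Z(A)=\emptyset$ for all $A$. Moreover, the following families are admissible:*

(a) *the cliques of a split graph, in particular all subsets of a set $\bar E$;*

(b) *the members of an antimatroid;*

(c) *the dependent sets of a loopless matroid $N$ on a subset $V\subseteq E$;*

(d) *the members of a chain.*

*Proof.* Let the core be an antimatroid, and let $A,B\in\mathcal L$ with $B\not\subseteq A$. Build $B$ one element at a time within $\mathcal L$, and let $e$ be the first element outside $A$. Then $A+e\in\mathcal L$, so $B\not\subseteq A+F(A)$. Hence $N_A=2^{F(A)}$, and (C3) holds.

(a) Let $K$ be the clique of the partition, and let $\Gamma(e)\subseteq K$ be the neighborhood of $e\notin K$. The antimatroid $\mathcal L=2^K$ satisfies (C1). We have $\mathcal L_e=\mathcal L$ for $e\in K$ and $\mathcal L_e=2^{\Gamma(e)}$ otherwise, so (C2) holds.

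In the other cases, let $\mathcal L$ consist of the listed sets and $\emptyset$. Then $\mathcal H\setminus\mathcal L$ contains only singletons, and $\mathcal L_e=\{\emptyset\}\cup\{A\in\mathcal L:A+e\in\mathcal L\}$. So $\mathcal L$ is a core, which proves (b).

(c) For $A\neq\emptyset$ we have $N_A=2^{E-V}$. The system $N_\emptyset$ is $N$ with the elements of $E-V$ added as coloops. Finally, $B+e\in\mathcal H$ for all $B\in\mathcal L$ and $e\in V$.

(d) If $A$ opens no gap, then it is the last member of the chain or its successor has exactly one more element. In both cases $N_A=2^{F(A)}$. □

For instance, (b) covers the products $x_{a_1}\cdots x_{a_i}x_{b_1}\cdots x_{b_j}$ of initial segments of two sequences. It also covers the connected node sets of a graph that contain a given root. Case (c) covers all monomials of degree at least $d\ge2$ on a fixed set of variables.

We now fix a core and choose coordinates adapted to it. Put $\mathcal R=\mathcal H\setminus\mathcal L$. By (C1), each $H\in\mathcal R$ has exactly one element $\varepsilon(H)$ outside $\pi(H)$. Define linear forms $\lambda_A$ ($A\in\mathcal L$) and $y_H$ ($H\in\mathcal R$) in $x$ by
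$$x_H=\sum_{A\in\mathcal L:\,A\supseteq H}\lambda_A,\qquad H\in\mathcal L,\tag{1}$$
$$x_H=\sum_{A\in\mathcal L:\,A\supseteq H}\lambda_A+\sum_{\substack{G\in\mathcal R:\,G\supseteq H\\ \varepsilon(G)=\varepsilon(H)}}y_G,\qquad H\in\mathcal R.\tag{2}$$
This system is triangular with respect to inclusion and has ones on the diagonal. So $x\mapsto(\lambda,y)$ is a linear bijection, and no variables are added. Equation (1) for $H=\emptyset$ reads $\sum_A\lambda_A=1$.

Let $A\in\mathcal L$ and $e\in F(A)$. By (C2), there is a largest $B\in\mathcal L_e$ with $B\subseteq A$. We set $\sigma_A(e)=B+e$. No member of $\mathcal L$ inside $A+e$ contains $e$, since its union with $A$ would be $A+e$. Therefore $\sigma_A(e)\in\mathcal R$ and $\varepsilon(\sigma_A(e))=e$. In particular, $\sigma_A\colon F(A)\to\mathcal R$ is injective. For $T\subseteq\mathcal R$, put
$$r_A(T)=r\big(A+\sigma_A^{-1}(T)\big)-r(A).$$
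This is the rank function of a matroid on $\mathcal R$. To obtain it, restrict $M/A$ to $F(A)$, rename the elements by $\sigma_A$, and make all other members of $\mathcal R$ loops.

A *labeled set* is a pair $(A,S)$ with $A\in\mathcal L$, $S\in\mathcal I$ and $A\subseteq S\subseteq A+F(A)$. It is *correct* if $\pi(S)=A$. Note that $(\pi(S),S)$ is a labeled set for every $S\in\mathcal I$. Let $p(A,S)$ be the point at which $\lambda$ is the unit vector of $A$ and $y$ is the incidence vector of $\sigma_A(S-A)$.

**Lemma 6.** *At $x=p(A,S)$ we have*
$$x_H=[H\subseteq A]\quad(H\in\mathcal L),\qquad x_H=[\pi(H)\subseteq A\text{ and }\varepsilon(H)\in S]\quad(H\in\mathcal R).$$
*In particular, $x_e=[e\in S]$ for all $e\in E$. If $(A,S)$ is correct, then $p(A,S)=\chi^S$.*

*Proof.* The first formula is (1). Let $H\in\mathcal R$ and $e=\varepsilon(H)$. The first sum in (2) equals $[\pi(H)\subseteq A\text{ and }e\in A]$. The second equals $[e\in S-A\text{ and }H\subseteq\sigma_A(e)]$. Since $\pi(H)\in\mathcal L_e$, the last inclusion is equivalent to $\pi(H)\subseteq A$. This proves the second formula.

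If $\{e\}\in\mathcal R$, the second formula gives $x_e=[e\in S]$. If $\{e\}\in\mathcal L$, then $e\notin F(A)$, so $x_e=[e\in A]=[e\in S]$. Finally, if $\pi(S)=A$, then a member of $\mathcal L$ lies in $A$ exactly when it lies in $S$. Both formulas then reduce to $[H\subseteq S]$. □

**Lemma 7.** *For an admissible core, the following constraints are valid for $P_M^{\mathcal H}$:*
$$\lambda_A\ge0,\quad y_H\ge0,\qquad A\in\mathcal L,\ H\in\mathcal R,\tag{3}$$
$$\sum_{e\in U}y_{A+e}\le\rho_A(U)\,\lambda_A,\qquad A\in\mathcal L\text{ opening no gap},\ U\subseteq Z(A),\tag{4}$$
$$x_A-x_{A'}-\sum_{e\in A'-A}(1-x_e)\le0,\qquad (A,A')\text{ a gap},\tag{5}$$
$$\lambda_A=0,\qquad A\in\mathcal L\setminus\mathcal I,\tag{6}$$
$$y(T)\le\sum_{A\in\mathcal L}r_A(T)\,\lambda_A,\qquad T\subseteq\mathcal R.\tag{7}$$

*Proof.* Let $A$ open no gap, and let $e\in Z(A)$. We first show that, for all $B\in\mathcal L$ and $g\in F(B)$,
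$$\sigma_B(g)=A+e\iff B=A\text{ and }g=e.\tag{8}$$
By (C3), $\sigma_A(e)=A+e$. Conversely, $\sigma_B(g)=A+e$ implies $g=e$ and $A\subseteq B$. Then (C3) gives $\sigma_B(e)=B+e$, so $B=A$.

Now consider $\chi^S=p(B,S)$ with $S\in\mathcal I$ and $B=\pi(S)$. Constraints (3) and (6) are immediate. By (8), both sides of (4) vanish unless $A=B$. In that case, (4) holds because $S-B\in N_B$. Inequality (5) holds because a set that contains $A$ but not $A'$ misses an element of $A'-A$. Inequality (7) holds because $S-B$ is independent in $M/B$. □

Constraints (3)–(5) do not depend on $M$ and serve as linearization constraints. Inequalities (5) are known 2-link inequalities [CRH17, FFM18]. We call (7) the *rank inequalities*.

**Example 8.** For the cliques of a split graph, there are no non-trivial constraints (4) or (5). In the notation of the proof of Lemma 5,
$$\lambda_A=\sum_{A\subseteq J\subseteq K}(-1)^{|J-A|}x_J,\qquad y_{B+e}=\sum_{B\subseteq J\subseteq\Gamma(e)}(-1)^{|J-B|}x_{J+e},$$
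and $\sigma_A(e)=(A\cap\Gamma(e))+e$.

As a special case, take the monomials $x_ax_e$ for $e\in W$, where $a\notin W$ is not a loop. Then (7) becomes
$$\sum_{e\in T_0}x_e-\sum_{e\in T_0\cap W}x_{\{a,e\}}+\sum_{e\in T_1\cap W}x_{\{a,e\}}\le r(T_0)(1-x_a)+\big(r(T_1+a)-1\big)x_a$$
for all $T_0,T_1\subseteq E-a$ with $T_0-W=T_1-W$. So a single inequality may use a different subset of $E$ for each member of the core. The description has $|W|$ non-linear variables. The completion required in [FFM17] has $2^{|W|+1}-|W|-2$.

## 3 Complete Description of $P_M^{\mathcal H}$

Our first main result is that no further constraints are needed.

**Theorem 9.** *Let $M$ be any matroid, and let $\mathcal H$ be a monomial family with an admissible core. Then (3)–(7) are a complete description of $P_M^{\mathcal H}$.*

The proof has two steps. The first decomposes a point into labeled sets, and the second corrects the labels. The second step is needed only if there are gaps.

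**Lemma 10.** *Every solution $x$ of (3)–(7) is a convex combination of points $p(A,S)$ such that, in each term, $(A,S)$ is correct or $A$ opens a gap.*

*Proof.* Let $\mathcal L^+=\{A\in\mathcal L:\lambda_A>0\}$. By (6), its members are independent. By (3) and (7), $y\in Q(\sum_{A\in\mathcal L^+}\lambda_Ar_A)$. Theorem 1(b) gives
$$y=\sum_{A\in\mathcal L^+}\lambda_Ay^A\qquad\text{with }y^A\in Q(r_A).$$
The vector $y^A$ vanishes outside the image of $\sigma_A$. Setting $z^A_e=y^A_{\sigma_A(e)}$ gives a point $z^A$ in the independent set polytope of $(M/A)|F(A)$.

Suppose that $A\in\mathcal L^+$ opens no gap. By (8), we have $y_{A+e}=\lambda_Az^A_e$ for $e\in Z(A)$. The elements outside $Z(A)$ are coloops of $N_A$, and all entries of $z^A$ are at most 1. Hence (4) yields, for every $U\subseteq F(A)$,
$$z^A(U)\le\rho_A(U\cap Z(A))+|U-Z(A)|=\rho_A(U).$$
By Theorem 1(a), $z^A$ is a convex combination of incidence vectors of sets $J\in N_A$ that are independent in $M/A$. For each of them, $(A,A+J)$ is a correct labeled set.

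If $A$ opens a gap, write $z^A$ as any convex combination of incidence vectors of independent sets $J$ of $(M/A)|F(A)$. Each pair $(A,A+J)$ is a labeled set.

Multiplying these combinations by $\lambda_A$ and summing over $A$ reproduces $(\lambda,y)$, and therefore $x$. □

**Lemma 11.** *Let $(A,A')$ be a gap and $(A,S)$ an incorrect labeled set. Then $p(A,S)$ violates the corresponding inequality (5). If $p(B,S')$ satisfies this inequality strictly, then there are labeled sets $(A,\tilde S)$ and $(B,\tilde S')$ with*
$$p(A,\tilde S)+p(B,\tilde S')=p(A,S)+p(B,S').$$
*Here $(A,\tilde S)$ is correct, and $(B,\tilde S')$ is correct whenever $(B,S')$ is.*

*Proof.* Put $D=A'-A$. By Lemma 6 and the definition of a gap, the left-hand side of (5) at any point $p(B,S')$ equals
$$[B=A]-|D-S'|.$$
Since $\pi(S)\supsetneq A$, we have $A'\subseteq S$. So the value at $p(A,S)$ is 1.

Now assume $|D-S'|\ge1+[B=A]$. Then $A'\not\subseteq B$, so $B\subseteq A$. Choose $e\in D-S'$. If $S'+e\in\mathcal I$, put $\tilde S=S-e$ and $\tilde S'=S'+e$. Otherwise take $f$ from (E), and put $\tilde S=S-e+f$ and $\tilde S'=S'+e-f$. As $f\notin S$, all moved elements lie outside $A$.

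Let $g\notin A$. A set $H$ with $g\in H\subseteq A+g$ is neither a subset of $A$ nor a superset of $A'$. So $H\notin\mathcal L$, and $H\in\mathcal H$ only if $H=\{g\}$. It follows that $g\in F(A)\cap F(B)$ and $\sigma_A(g)=\sigma_B(g)=\{g\}$. Hence the new pairs are labeled sets, and the sum of the two points is unchanged.

The pair $(A,\tilde S)$ is correct because $e\notin\tilde S$. Suppose that $(B,S')$ is correct. If $B=A$, then $\tilde S'$ still misses an element of $D$. If $B\ne A$, then $S'$, and hence $\tilde S'$, misses an element of $A$. In both cases $A'\not\subseteq\tilde S'$, so
$$\pi(\tilde S')=\pi(\tilde S'\cap A)=\pi(S'\cap A)=B.\qquad\square$$

*Proof (of Theorem 9).* Validity is Lemma 7. Let $x$ satisfy (3)–(7). The convex combinations as in Lemma 10 form a non-empty compact set. Choose one with the least total weight on incorrect pairs.

Suppose that an incorrect pair $(A,S)$ has positive weight. Then $A$ opens a gap, and $p(A,S)$ violates the inequality (5) of that gap. Since $x$ satisfies this inequality, some pair $(B,S')$ of positive weight satisfies it strictly. Move a small equal weight from these two pairs to the two pairs given by Lemma 11. The result is again a combination as in Lemma 10, with less weight on incorrect pairs. This is a contradiction.

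So all pairs are correct, and Lemma 6 gives $x\in P_M^{\mathcal H}$. □

To recover [FFM17, Theorem 8], take $\mathcal L=2^{\bar E}$ with $\bar E\in\mathcal I$. Then (3) consists of the non-negativity and linearization constraints of that paper. For $T\subseteq E-\bar E$, inequality (7) reads
$$\sum_{e\in T}x_e+\sum_{A\subseteq\bar E}\big(|A|+r(T)-r(T+A)\big)\lambda_A\le r(T).$$
This is their extended rank inequality for the set $T+(\mathrm{cl}(T)\cap\bar E)$. Their reduction of the separation problem to submodular function minimization also extends.

**Theorem 12.** *Let $\mathcal H$ and an admissible core be given as lists, and let $M$ be given by a rank oracle. Then separation over $P_M^{\mathcal H}$ takes polynomial time. One submodular function minimization suffices for all inequalities (7).*

*Proof.* Compute $(\lambda,y)$ from (1) and (2), and check (3), (5) and (6) directly. If they hold, then $T\mapsto\sum_A\lambda_Ar_A(T)-y(T)$ is submodular and can be minimized in polynomial time [Sch00]. For each $A$, inequalities (4) are handled in the same way, with $\rho_A$ evaluated greedily. □

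**Theorem 13.** *Let the core be an antimatroid, and let $\mathcal H\subseteq\mathcal I$. For $T\ne\emptyset$, inequality (7) defines a facet of $P_M^{\mathcal H}$ if and only if $T$ is closed and inseparable for $f=\sum_{A\in\mathcal L}r_A$.*

*Proof.* An antimatroid has no gaps, so only (3) and (7) are present. Thus $P_M^{\mathcal H}$ projects onto the simplex of all $\lambda$, with fibers $Q(\sum_A\lambda_Ar_A)$. The face defined by $T$ meets the fiber over every vertex of the simplex, so it also projects onto the simplex. Its codimension therefore equals its codimension within the fiber over the barycenter. That fiber is a multiple of $Q(f)$. We have $f(\{H\})\ge r_{\pi(H)}(\{H\})=1$ for all $H\in\mathcal R$, so Theorem 1(c) applies. □

**Remark 14.** Theorem 9 gives an extended formulation for an arbitrary family once that family is enlarged to an admissible one. Two enlargements are immediate.

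1. Suppose that every monomial has at most one element outside $K$. For $e\notin K$, let $\Gamma(e)$ consist of the other elements that share a monomial with $e$. Lemma 5(a) gives an admissible family with $2^{|K|}+\sum_{e\notin K}2^{|\Gamma(e)|}$ members. For a quadratic objective, $K$ may be any vertex cover.
2. Suppose that the non-linear monomials are $H_1,\dots,H_m$. Order each $H_i$ and take all unions of initial segments. This is an antimatroid, so Lemma 5(b) gives an admissible family with at most $|E|+\prod_i(|H_i|+1)$ members.

## 4 A Characterization of the Downward Closed Families of Rank Type

One might hope that a different strengthening of the rank inequalities covers more families. To address all such attempts at once, we keep just one feature of a rank inequality: its coefficients on the elements that occur only linearly.

**Definition 15.** A monomial family $\mathcal H$ on $V$ is *of rank type* if the following holds for every matroid $M$ on a set $V+W$ with $V\cap W=\emptyset$, after the singletons of $W$ are added to $\mathcal H$. The polytope $P_M^{\mathcal H}$ is described by $x_t\ge0$ for $t\in W$, together with inequalities $a^Tx\le b$ in which $a_t\in\{0,1\}$ for all $t\in W$.

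The remaining coefficients and the right-hand sides are unrestricted. Our second main result is the following.

**Theorem 16.** *For a downward closed monomial family $\mathcal H$ on $V$, the following are equivalent:*

(i) *$\mathcal H$ is of rank type;*

(ii) *$\mathcal H$ is the family of cliques of a split graph;*

(iii) *$\mathcal H$ is admissible.*

*If they fail, then (i) fails for a matroid that is representable over $\mathbb Q$, has $V$ as a basis, and has at most three further elements.*

We need four lemmas. The first lets us work on subsets of $V$.

**Lemma 17.** *If $\mathcal H$ is of rank type and $V'\subseteq V$, then so is the family $\mathcal H'=\{H\in\mathcal H:H\subseteq V'\}$ on $V'$.*

*Proof.* Let $M'$ be a matroid on $V'+W$, where we may assume $W\cap V=\emptyset$. Add the elements of $V-V'$ as coloops to obtain $M$. Then $P_{M'}^{\mathcal H'}$ is the face of $P_M^{\mathcal H}$ on which $x_H=0$ for all $H\in\mathcal H\setminus\mathcal H'$. Substituting these zeros preserves the form of the description. □

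Call $X\subseteq2^V$ *exposed* if it is the zero set of a non-negative function on $2^V$ that is a linear combination of the monomials in $\mathcal H$. Call $X$ a *test set* if, in addition, the vectors $\chi^I$ with $I\in X$ satisfy exactly one non-trivial linear relation up to scaling. Because $\chi^I_\emptyset=1$, this relation can be written as
$$\sum_{I\in X}\mu^+_I\chi^I=\sum_{I\in X}\mu^-_I\chi^I$$
with probability distributions $\mu^+,\mu^-$ of disjoint support. For a matroid $M$ on $V+W$ in which $V$ is independent, define
$$f^\pm(U)=\sum_{I\in X}\mu^\pm_I\big(r(I+U)-|I|\big),\qquad U\subseteq W.$$

**Lemma 18.** *In this situation, each of the following conditions implies that $\mathcal H$ is not of rank type.*

(a) *There are $w\in\mathbb R_+^W$ and $U_1,U_2\subseteq W$ such that $w(U)\le\max\{f^+(U),f^-(U)\}$ for all $U\subseteq W$, and*
$$w(U_1)=f^+(U_1)>f^-(U_1),\qquad w(U_2)=f^-(U_2)>f^+(U_2).$$

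(b) *$W=\{t_1,t_2\}$, and $f^+-f^-$ has non-zero values of opposite signs at $\{t_1\}$ and at $W$.*

*Proof.* (a) Let $z=\sum_I\mu_I^+\chi^I$, and fix $U\subseteq W$. Extend each $I\in X$ to a basis of $I+U$, and average with weights $\mu^+$ or $\mu^-$. This gives points $(z,w^\pm)\in P_M^{\mathcal H}$ with $w^\pm(U)=f^\pm(U)$. Hence $(z,w)$ satisfies every valid inequality whose coefficient vector on $W$ is the incidence vector of $U$. It remains to show that $(z,w)\notin P_M^{\mathcal H}$.

Suppose that $(z,w)$ is a convex combination of points $\chi^S$ with $S\in\mathcal I$. Let $\nu$ be the induced distribution of $S\cap V$. The function exposing $X$ has the same mean under $\nu$ as under $\mu^+$, namely 0. So $\nu$ is supported on $X$. The relation on $X$ is unique and $\nu\ge0$, so $\nu=s\mu^++(1-s)\mu^-$ for some $s\in[0,1]$. Consequently,
$$w(U)\le sf^+(U)+(1-s)f^-(U)\qquad\text{for all }U\subseteq W.$$
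Now $U_1$ forces $s=1$ and $U_2$ forces $s=0$, a contradiction.

(b) We may assume $f^+(\{t_1\})>f^-(\{t_1\})$. Put $w_{t_1}=f^+(\{t_1\})$ and $w_{t_2}=f^-(W)-w_{t_1}$. Monotonicity and submodularity give
$$0\le f^+(W)-f^+(\{t_1\})<w_{t_2}<f^-(W)-f^-(\{t_1\})\le f^-(\{t_2\}).$$
So (a) applies with $U_1=\{t_1\}$ and $U_2=W$. □

The next two lemmas supply the obstructions. They are proved in the Appendix, using rational matroids with basis $V$ and $|W|\le3$. The first does not assume downward closure.

**Lemma 19.** *Let $\mathcal L\subseteq\mathcal H$ be union-closed, contain $\emptyset$ and satisfy (C1). If (C2) fails, then $\mathcal H$ is not of rank type.*

**Lemma 20.** *The families given by the edges of $2K_2$, of $C_4$ and of $C_5$ are not of rank type.*

*Proof (of Theorem 16).* Lemma 5(a) shows that (ii) implies (iii).

Assume (iii). Adding the singletons of $W$ preserves the core and its gaps, and only adds coloops to each matroid $N_A$. So Theorem 9 applies. For $t\in W$ we have $y_{\{t\}}=x_t$, and no other form $y_H$ or $\lambda_A$ involves $x_t$. Thus $x_t$ occurs only in $x_t\ge0$ and, with coefficient 0 or 1, in (7). This proves (i), without using downward closure.

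Assume (i), and let $G$ be the graph on $V$ whose edges are the two-element members of $\mathcal H$. By downward closure, every member of $\mathcal H$ is a clique of $G$. Suppose that some clique is not in $\mathcal H$, and let $C$ be a minimal one. Then $|C|\ge3$, and the restriction of $\mathcal H$ to $C$ consists of the proper subsets of $C$. For $e\in C$, the family $\mathcal L=2^{C-e}$ satisfies (C1) for this restriction. But $\mathcal L_e$ consists of the proper subsets of $C-e$, so it is not union-closed. This contradicts Lemmas 17 and 19.

Hence $\mathcal H$ is the family of cliques of $G$. By Lemmas 17 and 20, $G$ has no induced $2K_2$, $C_4$ or $C_5$. Theorem 2 now gives (ii). The last assertion follows because the proof of Lemma 17 only adds coloops to the matroids of the Appendix. □

**Corollary 21.**

(a) *A family of monomials of degree at most two is of rank type if and only if its graph has no edges or, apart from isolated nodes, is a tree of diameter at most three.*

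(b) *Let $\mathcal H$ contain an antimatroid $\mathcal L$ that satisfies (C1). Then $\mathcal H$ is of rank type if and only if $\mathcal L$ satisfies (C2).*

*Proof.* (a) By Theorem 16, the condition is that the graph is split and has no triangle. This means that the clique of the partition has at most two nodes and that every other node has at most one neighbor. These are the stated graphs.

(b) Necessity is Lemma 19. Sufficiency follows from Lemma 5 and the implication from (iii) to (i) above. □

For three quadratic monomials on three independent elements, the description in [FFM17] adds the cubic monomial. Part (a) shows that this addition is unavoidable for a description of rank type.

### 4.1 Matroid Optimization Problems with Upward Closed Monomials

We turn to the other half of the monotonicity assumed in [FFM17]. Let $\mathcal U\subseteq2^V$ be closed under taking supersets in $V$, and let all its members have at least two elements. Let $\mathcal H$ be the resulting monomial family. As in the proof of Lemma 5, $\mathcal L=\mathcal U\cup\{\emptyset\}$ is a core, so (6) and (7) are defined. For a ground set $E\supseteq V$, let $P_0=\operatorname{conv}\{\chi^S:S\subseteq E\}$ be the unconstrained polytope.

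**Theorem 22.** *The equality*
$$P_M^{\mathcal H}=\{x\in P_0: x\text{ satisfies (6) and (7)}\}$$
*holds for all matroids $M$ on supersets of $V$ if and only if $\mathcal U$ is the family of dependent sets of a matroid on $V$.*

*Proof.* Constraints (3)–(5) hold on $P_0$, so sufficiency follows from Lemma 5(c) and Theorem 9.

Suppose that $2^V\setminus\mathcal U$ is not a matroid. Then augmentation fails for two of its members $I,J$ with $|I-J|=1$ and $|J-I|=2$ [Sch03, Chapter 39]. Write $I=K+a$ and $J=K+b+c$, so that $K+a+b$ and $K+a+c$ belong to $\mathcal U$. Let $M$ be the matroid on $V$ whose only circuit is $\{b,c\}$, and let $x=\frac12(\chi^I+\chi^J)\in P_0$.

At $x$ we have $\lambda_\emptyset=1$. So (6) holds, and (7) reduces to the ordinary rank inequalities of $M$. These hold because $x_b+x_c=1$.

If $x$ were in $P_M^{\mathcal H}$, then every independent set in a convex combination for $x$ would contain $K$ and lie outside $\mathcal U$. Such a set contains at most one of $a,b,c$. But $x_a+x_b+x_c=\frac32$. □

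This converse is weaker than the one in Theorem 16, since it concerns only our specific inequalities.

## 5 Future Work

Theorem 16 classifies the families of rank type among the downward closed ones. Corollary 21(b) does the same among the families that satisfy (C1) for an antimatroid. A classification of all families remains open, even in the upward closed case. It would also be useful to find a smallest admissible enlargement of a given objective. Admissible subfamilies could then replace the power sets in the hierarchy of [FFM17].

Our converse statements quantify over all matroids. The matroid used below for cycles has a $U_{2,4}$ minor and is therefore not binary. We do not know which families have descriptions of rank type for all binary matroids, or for all graphic matroids.

## Appendix

In both proofs, the elements $v\in V$ are represented by the unit vectors $\mathbf v\in\mathbb Q^V$. The matroid $M$ is then specified by giving a vector $\mathbf t$ for each $t\in W$.

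*Proof (of Lemma 19).* Choose $e$ and $A_1,A_2\in\mathcal L_e$ with $D=A_1+A_2\notin\mathcal L_e$. Then $D\in\mathcal L$ and $D+e\notin\mathcal H$. In particular, no member of $\mathcal L$ inside $D+e$ contains $e$. Put
$$\mathcal K'=\{A\in\mathcal L_e:A\subseteq D\},\qquad\mathcal K=\mathcal K'\cup\{D\}.$$
After enlarging $A_1$ and $A_2$, we may assume that they are maximal members of $\mathcal K'$. They are distinct, because their union is $D$.

*The test set.* Let $X=\{A,\,A+e:A\in\mathcal K\}$. It is the zero set of the non-negative function
$$S\mapsto[\pi(S)\notin\mathcal K]+|S-e|-|\pi(S)-e|.$$
By triangularity, every function of $\pi(S)$ is a linear combination of the monomials $[A\subseteq S]=[A\subseteq\pi(S)]$ with $A\in\mathcal L$. So $X$ is exposed.

Consider a relation $\sum_{A\in\mathcal K}(\kappa_A\chi^A+\nu_A\chi^{A+e})=0$. Its coordinates indexed by $\mathcal K$ form a triangular system and force $\kappa=-\nu$. All coordinates $H$ with $e\notin H$ then vanish.

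A coordinate $H$ with $e\in H$ matters only if $H\subseteq D+e$. In that case $e\notin\pi(H)$, so (C1) gives $H=B+e$ with $B\in\mathcal K'$. Every $B\in\mathcal K'$ arises in this way. The remaining equations are therefore
$$\sum_{A\in\mathcal K:\,A\supseteq B}\nu_A=0,\qquad B\in\mathcal K'.$$
They have exactly one solution for each value of $\nu_D$. So $X$ is a test set.

Take $\nu_D=1$. Then $\nu_A=-1$ for every maximal member $A$ of $\mathcal K'$. Moreover, $f^+-f^-$ is a non-zero multiple of
$$d(U)=\sum_{A\in\mathcal K}\nu_A\big(r(A+U)+1-r(A+e+U)\big)=\sum_{A\in\mathcal K}\nu_A\,[e\in\mathrm{cl}(A+U)].$$

*The matroid.* Choose distinct positive integers $\alpha_g$ for $g\in A_2$, and set
$$\mathbf u_1=\mathbf e+\sum_{g\in A_1}\mathbf g,\qquad\mathbf u_2=\mathbf e+\sum_{g\in A_2}\alpha_g\mathbf g,\qquad\mathbf t_1=\mathbf u_1+\mathbf u_2,\qquad\mathbf t_2=\mathbf u_1.$$
The support of $\mathbf t_1$ is $D+e$. So for $A\in\mathcal K$, we have $e\in\mathrm{cl}(A+t_1)$ exactly when $A=D$. Thus $d(\{t_1\})=1$.

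With $W=\{t_1,t_2\}$, we have $e\in\mathrm{cl}(A+W)$ exactly when some vector $s\mathbf u_1+(1-s)\mathbf u_2$ has its support in $A+e$. For $s=1$ and $s=0$, the supports are $A_1+e$ and $A_2+e$. For any other $s$, the support misses at most one element of $D$, because the $\alpha_g$ are distinct.

Hence the sets counted in $d(W)$ are $D$, $A_1$, $A_2$ and possibly further maximal members of $\mathcal K'$. It follows that $d(W)\le-1$, and Lemma 18(b) applies. □

*Proof (of Lemma 20).* We consider two cases.

1. *Two disjoint edges $\{a,b\}$ and $\{c,d\}$.* On binary points, $(x_a-x_b)^2+(1-x_c-x_d)^2$ is a linear combination of the available monomials. It exposes
$$X=\{\{c\},\{d\},\{a,b,c\},\{a,b,d\}\}.$$
The only relation on $X$ is $\chi^{\{c\}}+\chi^{\{a,b,d\}}=\chi^{\{d\}}+\chi^{\{a,b,c\}}$. Let $\mu^+$ correspond to its left-hand side. Take
$$\mathbf t_1=\mathbf a+\mathbf b+\mathbf c,\qquad\mathbf t_2=\mathbf a+\mathbf d,\qquad\mathbf t_3=\mathbf b-\mathbf d.$$
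Deleting the coordinates in $I$ from these vectors gives the following ranks for $U\subseteq W$.

   - For $I=\{c\}$: $r(I+U)-|I|=\min\{|U|,2\}$.
   - For $I=\{a,b,d\}$: $r(I+U)-|I|=[t_1\in U]$.
   - For $I=\{d\}$: $r(I+U)-|I|=|U|$.
   - For $I=\{a,b,c\}$: $r(I+U)-|I|=[U\not\subseteq\{t_1\}]$.

   Therefore
$$2f^+(U)=\min\{|U|,2\}+[t_1\in U],\qquad2f^-(U)=|U|+[U\not\subseteq\{t_1\}].$$
Let $w=(1,\frac12,\frac12)$. Then $w(U)=f^+(U)$ whenever $|U|\le2$. We also have $w(\{t_1\})=1>\frac12=f^-(\{t_1\})$ and $w(W)=2=f^-(W)>\frac32=f^+(W)$. So Lemma 18(a) applies.

2. *A cycle $v_1,\dots,v_n$ with $n\in\{4,5\}$.* The function $\sum_{i=3}^{n-1}(x_{v_i}-x_{v_{i+1}})^2$ exposes the eight sets that contain all or none of $v_3,\dots,v_n$. On these sets, the available monomials are exactly the products of at most two of $x_{v_1},x_{v_2},x_{v_3}$. So there is exactly one relation. With $j=|I\cap\{v_1,v_2,v_3\}|$, the distribution $\mu^+$ is uniform on the four sets with $j$ even, and $\mu^-$ is uniform on the four sets with $j$ odd. Take
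$$\mathbf t_1=\mathbf v_1+\mathbf v_2+\mathbf v_3,\qquad\mathbf t_2=\mathbf v_1+2\mathbf v_2+3\mathbf v_3.$$
Then $r(I+t_1)-|I|=[j\le2]$ and $r(I+W)-|I|=\min\{2,3-j\}$. Thus
$$f^+(\{t_1\})=1>\tfrac34=f^-(\{t_1\}),\qquad f^+(W)=\tfrac54<\tfrac32=f^-(W),$$
and Lemma 18(b) applies. □
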